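# SHARP LINE-SEARCH THRESHOLDS FOR THE INERTIAL SUBGRADIENT-LIKE EXTRAGRADIENT METHOD IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, ur Rehman, Ghosh, Yao and Zhao treat a bilevel split pseudomonotone variational inequality in a $p$-uniformly convex, uniformly smooth Banach space by a method whose step size $\lambda$ and Armijo constant $\mu$ satisfy $\lambda\mu<1$. We determine how far this restriction can be relaxed in each such space. Let $\kappa\in[0,1]$ be the symmetry coefficient of the Bregman distance. We insert one projection, without which the method may be undefined. Under essentially the original hypotheses, the method then converges strongly on every problem if and only if $\lambda\mu\le 1+2\kappa$. When the feasible set is the whole space, it converges for $\lambda\mu<2+2\kappa-1/(1+\kappa)$. Above this value it fails, provided the backtracking factor is close to one, and in dimension at least two even the plain double projection iteration has periodic orbits. We compute $\kappa$ for Lebesgue spaces and Schatten classes with any exponent $p$, and exhibit a plane in which both thresholds equal $1$.

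**Keywords and Phrases:** Subgradient-like extragradient method, Armijo rule, pseudomonotone variational inequality, Bregman distance, symmetry coefficient.

**2020 Mathematics Subject Classification:** 47J25, 47H05, 65K15, 46B20.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real $p$-uniformly convex and uniformly smooth Banach space $E$, where $p\ge2$. For $A:E\to E^*$, let $\mathrm{VI}(C,A)$ be the set of $x\in C$ with $\langle Ax,v-x\rangle\ge0$ for all $v\in C$. We write $J$, $D$ and $\Pi_C$ for the gradient, the Bregman distance and the Bregman projection associated with $\|\cdot\|^p/p$.

Korpelevich's extragradient method [9] needs a Lipschitz constant. Iusem and Svaiter [8] replaced it by a line search followed by a projection onto a separating half-space. Other half-spaces were studied by He [6] and Reich et al. [13], and Banach spaces by Iusem and Nasri [7]. Eskandani et al. [5] introduced the following Bregman step, with parameters $\lambda,\mu>0$ and $l\in(0,1)$.

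**Algorithm 1.1** (the step $\Theta_A$, see [5]). Let $x\in C$.

*Step 1.* Put $y=\Pi_CJ^{-1}(Jx-\lambda Ax)$.

*Step 2.* Let $\tau$ be the first of $1,l,l^2,\dots$ for which $t=x-\tau(x-y)$ satisfies
$$\langle Ax-At,x-y\rangle\le\tfrac\mu2D(x,y).\tag{1.1}$$

*Step 3.* Put $\Theta_A(x)=\Pi_Kx$, where
$$K=\{v\in C:\langle At,v-x\rangle+\tfrac{\tau}{2\lambda}D(x,y)\le0\}.\tag{1.2}$$

Ceng et al. [3] apply this step twice per iteration, once to a pseudomonotone operator $F$ and once to the residual of a split fixed point constraint. They add inertia, an anchor and a cyclic family of Bregman relatively nonexpansive mappings. Their Theorem 3.1 asserts strong convergence whenever the iterates are bounded. Both [3] and [5] require $\lambda\mu<1$.

We ask for the exact range of $\lambda\mu$. The answer is governed by
$$\kappa=\kappa(E,p)=\inf_{x\ne y}\frac{D(y,x)}{D(x,y)},\qquad \Lambda_1=1+2\kappa,\qquad \Lambda_2=2+2\kappa-\frac1{1+\kappa}.$$
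Under conditions (C1)–(C5) of Section 3, and after a necessary repair of the inertial step, we prove the following.

- The method converges on every problem exactly when $\lambda\mu\le\Lambda_1$. No boundedness assumption is needed.
- For $C=E$ it converges when $\lambda\mu<\Lambda_2$. It fails when $\lambda\mu>\Lambda_2$ and $l$ is close to $1$. In that case, if $\dim E\ge2$, the map $\Theta_F$ itself has a periodic orbit of non-solutions for some Lipschitz pseudomonotone $F$.
- For Lebesgue spaces and Schatten classes of exponent $r$ and dimension at least two, $\kappa=\min\{\kappa(\mathbb R,p),\kappa(\mathbb R,r)\}$. In some planes $\kappa=0$. So over the whole class of spaces, the range in [3] can be enlarged only by its endpoint.

The coefficient $\kappa$ is due to Bauschke, Bolte and Teboulle [1], who used it in a sufficient step size condition for the Bregman gradient method. Nilsson and Giselsson [11] computed it for powers of the Euclidean norm, and Theorem 4.1 extends their result that it does not depend on the dimension. In Hilbert space with $p=2$, the sufficiency of $\lambda\mu\le3$ follows from the computation in [13], once the factor $\frac12$ in $D$ is taken into account. A sharp parameter range for a different method, in Hilbert space, appears in [15]. We know of no earlier exact threshold for Algorithm 1.1 in Banach spaces.

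Section 2 collects the tools. Section 3 contains the convergence theorem and the counterexamples. Section 4 evaluates the thresholds, and Section 5 concludes.

## 2. Preliminaries

Let $1/p+1/q=1$ and $D(x,y)=\|x\|^p/p+\|y\|^p/q-\langle Jy,x\rangle$. The map $J$ is a strictly monotone bijection, positively homogeneous of degree $p-1$. Both $J$ and $J^{-1}$ are uniformly continuous on bounded sets. There is $c_0>0$ such that
$$D(x,y)\ge c_0\|x-y\|^p;\tag{2.1}$$
see [14]. Direct expansion gives
$$D(z,y)=D(z,x)+D(x,y)+\langle Jx-Jy,z-x\rangle,\tag{2.2}$$
so that $D(x,y)+D(y,x)=\langle Jx-Jy,x-y\rangle$. The point $\bar x=\Pi_Cx$ is characterized in $C$ by the first of the following inequalities, which implies the second:
$$\langle Jx-J\bar x,v-\bar x\rangle\le0,\qquad D(v,\bar x)+D(\bar x,x)\le D(v,x)\qquad(v\in C).\tag{2.3}$$
If $Jm=\beta Jx+(1-\beta)Jy$, then (2.2) yields
$$D(z,m)+\beta D(m,x)+(1-\beta)D(m,y)=\beta D(z,x)+(1-\beta)D(z,y).\tag{2.4}$$

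An operator $A$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. We call $z\in C$ a *Minty point* of $A$ if $\langle Av,v-z\rangle\ge0$ for all $v\in C$.

A map $S_1:C\to C$ with fixed points is *Bregman relatively nonexpansive* if it has two properties. First, $D(z,S_1v)\le D(z,v)$ for $z\in\mathrm{Fix}(S_1)$ and $v\in C$. Second, $v_k\rightharpoonup v$ and $v_k-S_1v_k\to0$ imply $v\in\mathrm{Fix}(S_1)$.

A self-map $S$ of a Hilbert space is *demimetric* if it has fixed points and, for some $c_S>0$, $\langle v-Sv,v-z\rangle\ge c_S\|v-Sv\|^2$ for all $v$ and all $z\in\mathrm{Fix}(S)$.

**Lemma 2.1** (see [4]). If $A$ is continuous and pseudomonotone, then $\mathrm{VI}(C,A)$ is the set of its Minty points.

**Lemma 2.2** (see [2]). If $1\le s\le r\le2$, every finite-dimensional subspace of a real $L_r$ space embeds isometrically into $L_s[0,1]$.

## 3. Main results

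Let $H$ be a real Hilbert space, $\mathcal T:E\to H$ a nonzero bounded linear operator, and $u\in E$. We assume the following.

**(C1)** $S:H\to H$ is demimetric and $I-S$ is demiclosed at zero.

**(C2)** $S_1,\dots,S_N:C\to C$ are Bregman relatively nonexpansive, and $S_{n+N}=S_n$.

**(C3)** $G=\mathcal T^*(I-S)\mathcal T$ is uniformly continuous on bounded subsets of $C$.

**(C4)** $F:E\to E^*$ is pseudomonotone and continuous on $E$, and uniformly continuous on bounded subsets of $C$. Moreover, $\|Fv\|\le\liminf\|Fv_k\|$ whenever $v_k\in C$ and $v_k\rightharpoonup v$.

**(C5)** $\Xi=\{z\in\mathrm{VI}(C,F)\cap\bigcap_i\mathrm{Fix}(S_i):\mathcal Tz\in\mathrm{Fix}(S)\}$ is nonempty.

The set $\Xi$ is closed and convex, being an intersection of $C$ with half-spaces. Condition (C4) requires pseudomonotonicity and continuity also outside $C$, as the proof of [3, Lemma 3.3] does. The paper [3] makes further assumptions on $G$ and the $S_i$. We do not need them, and all our counterexamples satisfy them.

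**Algorithm 3.1.**

*Initialization.* Take $x_0,x_1\in C$, numbers $\alpha_n,\beta_n,\gamma_n\in(0,1)$ and $0<\ell_n\to0$, with $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\liminf\beta_n(1-\beta_n)>0$. Put $d_n=J(2x_n-x_{n-1})-Jx_n$, and choose $\epsilon_n\ge0$ with $\epsilon_n\|d_n\|\le\ell_n$ and $\sup\epsilon_n/\alpha_n<\infty$.

*Step 1.* Put $e_n=(1-\gamma_n)\epsilon_nd_n$, $\bar g_n=J^{-1}(Jx_n+e_n)$ and $g_n=\Pi_C\bar g_n$.

*Step 2.* Put $w_n=\Theta_G(g_n)$ and $z_n=\Theta_F(w_n)$.

*Step 3.* Put $v_n=J^{-1}(\beta_nJw_n+(1-\beta_n)JS_nz_n)$.

*Step 4.* Put $\xi_n=J^{-1}(\alpha_nJu+(1-\alpha_n)Jv_n)$ and $x_{n+1}=\Pi_C\xi_n$.

**Remark 3.1.** The algorithm of [3] takes $g_n=\bar g_n$, and it can then be undefined for every $\lambda,\mu$. Let $E=H=\mathbb R$, $p=2$, $C=[0,1]$, $\mathcal T=S=S_1=I$ and $F=0$. Take $x_0=1$, $x_1=0$ and $\epsilon_1>0$. Then $\bar g_1\notin C$ and $G=0$, so the set (1.2) at $x=\bar g_1$ is empty. The added projection is inactive in the counterexamples below, which therefore apply to both versions.

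We consider two regimes:
$$\textbf{(R1)}\ \ \lambda\mu\le\Lambda_1;\qquad\qquad\textbf{(R2)}\ \ C=E\ \text{ and }\ \lambda\mu<\Lambda_2 .$$

**Lemma 3.1.** Assume (R1) or (R2). Let $A$ be uniformly continuous on bounded subsets of $C$ and have a Minty point $z$. Then $x^+=\Theta_A(x)$ is defined for all $x\in C$, and the following hold.

(i) $D(z,x^+)\le D(z,x)-c_1D(x^+,x)$, where $c_1>0$ depends only on $\kappa$ and $\lambda\mu$.

(ii) If $\{x_k\}\subset C$ is bounded and $x_k^+-x_k\to0$, then $\liminf\langle Ax_k,v-x_k\rangle\ge0$ for all $v\in C$.

*Proof.* If $y=x$, then $x^+=x$. Otherwise $d=D(x,y)>0$, and the search ends by continuity. By (2.3),
$$\lambda\langle Ax,x-y\rangle\ge D(x,y)+D(y,x)\ge(1+\kappa)d.$$
Put $\theta_0=2+2\kappa-\lambda\mu$. The Minty property and (1.1) give
$$\langle At,x-z\rangle\ge\langle At,x-t\rangle\ge\theta_0\frac{\tau d}{2\lambda}.\tag{3.1}$$
If $\theta_0\ge1$, then $z\in K$, and (i) follows from (2.3).

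Otherwise $C=E$ and $1/(1+\kappa)<\theta_0<1$, so $\kappa>0$ and $At\ne0$. Now $K$ is a half-space not containing $x$. Hence $Jx-Jx^+$ is a positive multiple of $At$, and $\langle At,x-x^+\rangle=\tau d/(2\lambda)$. By (3.1),
$$\langle Jx-Jx^+,x-z\rangle\ge\theta_0\big(D(x,x^+)+D(x^+,x)\big).$$
Then (2.2) gives
$$D(z,x)-D(z,x^+)\ge\theta_0D(x^+,x)-(1-\theta_0)D(x,x^+)\ge\Big(\theta_0-\frac{1-\theta_0}\kappa\Big)D(x^+,x).$$
The last coefficient is positive, which proves (i).

For (ii), note that $A$ is bounded on bounded subsets of $C$, so $y_k$ and $At_k$ are bounded. Since $x_k^+$ lies in the set (1.2), we have $\tau_kD(x_k,y_k)\to0$. Suppose $D(x_k,y_k)$ stays away from zero along a subsequence. Then $\tau_k\to0$ along it, and the rejection of $\tau_k/l$ in (1.1) contradicts uniform continuity. Thus $x_k-y_k\to0$. Finally, (2.3) gives $\lambda\langle Ax_k,v-y_k\rangle\ge\langle Jx_k-Jy_k,v-y_k\rangle\to0$. ∎

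**Lemma 3.2.** Assume (C4). If $w_k\in C$, $w_k\rightharpoonup w$ and $\liminf\langle Fw_k,v-w_k\rangle\ge0$ for all $v\in C$, then $w\in\mathrm{VI}(C,F)$.

*Proof.* We follow [3, Lemma 3.3]. We may assume $Fw\ne0$, so that $\liminf\|Fw_k\|>0$. For $v\in C$ there are then $h_k\to0$ with $\langle Fw_k,v+h_k-w_k\rangle\ge0$ for large $k$. Hence $\langle F(v+h_k),v+h_k-w_k\rangle\ge0$. In the limit $\langle Fv,v-w\rangle\ge0$, and Lemma 2.1 applies. ∎

**Theorem 3.1.** Assume (C1)–(C5), and (R1) or (R2). Then Algorithm 3.1 is well defined, and $x_n\to\hat u=\Pi_\Xi u$ in norm.

*Proof.* The point $\hat u$ is a Minty point of $F$ by Lemma 2.1, and of $G$ by (C1). So all steps are defined. Let $\Phi_n=D(\hat u,x_n)$, and let $\delta_n$ be the diameter of
$$\{x_n,\bar g_n,g_n,w_n,z_n,S_nz_n,v_n,\xi_n,x_{n+1}\}.$$

**Claim 1.** There is $c>0$ such that, for large $n$,
$$\Phi_{n+1}+c\delta_n^p\le(1-\alpha_n)\Phi_n+\|e_n\|\|\bar g_n-\hat u\|+\alpha_n\big(D(\hat u,u)-D(\xi_n,u)\big).\tag{3.2}$$

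By (2.2)–(2.4) and Lemma 3.1(i),
$$\begin{aligned}
D(\hat u,\bar g_n)&=\Phi_n-D(\bar g_n,x_n)+\langle e_n,\bar g_n-\hat u\rangle,\\
D(\hat u,w_n)&\le D(\hat u,\bar g_n)-D(g_n,\bar g_n)-c_1D(w_n,g_n),\\
D(\hat u,v_n)&\le D(\hat u,w_n)-\beta_nD(v_n,w_n)-(1-\beta_n)\big[c_1D(z_n,w_n)+D(v_n,S_nz_n)\big],\\
\Phi_{n+1}&\le(1-\alpha_n)\big[D(\hat u,v_n)-D(\xi_n,v_n)\big]+\alpha_n\big[D(\hat u,u)-D(\xi_n,u)\big]-D(x_{n+1},\xi_n).
\end{aligned}$$
Apart from $D(\xi_n,u)$, eight distances are subtracted, and they connect all nine points. One of these eight pairs is therefore at least $\delta_n/8$ apart. Now (2.1) gives (3.2).

**Claim 2.** The sequence $\{x_n\}$ is bounded.

Otherwise, let $n\to\infty$ through indices at which $R^p:=\Phi_{n+1}$ exceeds all earlier values, so that $R\to\infty$. For $m\in\{n-1,n\}$ we have $\|x_m\|,\|\bar g_m\|=O(R)$ and $\|e_m\|\le\ell_m$. Hence $\Phi_{m+1}+c\delta_m^p\le\Phi_m+O(R)$.

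It follows that $\Phi_n\ge R^p-O(R)$. Adding the two inequalities also gives $\|x_n-x_{n-1}\|\le\delta_{n-1}=o(R)$. Homogeneity and uniform continuity of $J$ then yield $\|d_n\|=o(R^{p-1})$. Since $\epsilon_n=O(\alpha_n)$, inequality (3.2) gives $0<\Phi_{n+1}-\Phi_n\le\alpha_n(-R^p+o(R^p))$, a contradiction.

**Claim 3.** $\bar\Phi:=\limsup\Phi_n=0$.

We use a variant of Maingé's subsequence argument [10]. There are $n_k\to\infty$ with
$$\Phi_{n_k+1}>\bar\Phi-1/k,\qquad\Phi_{n_k+1}-\Phi_{n_k}\ge-\alpha_{n_k}/k.\tag{3.3}$$
Indeed, otherwise there are $k$ and $n_0$ such that every $n\ge n_0$ with $\Phi_{n+1}>\bar\Phi-1/k$ satisfies $\Phi_n>\Phi_{n+1}+\alpha_n/k$. Descending from arbitrarily large such $n$ gives $\Phi_{n_0}\ge\frac1k\sum_{m=n_0}^n\alpha_m\to\infty$, which is impossible.

By Claims 1 and 2, $\Phi_{m+1}+c\delta_m^p\le\Phi_m+o(1)$. Summing over $n_k-N\le m\le n_k$ and using (3.3), we get $\delta_{n_k-i}\to0$ for $0\le i\le N$.

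Pass to a subsequence with $x_{n_k}\rightharpoonup z^\dagger$. Every $S_i$ is used in each of these windows, so $z^\dagger\in\bigcap_i\mathrm{Fix}(S_i)$. Lemmas 3.1(ii) and 3.2 give $z^\dagger\in\mathrm{VI}(C,F)$. Lemma 3.1(ii) for $G$, with $v=\hat u$, and (C1) give $(I-S)\mathcal Tg_{n_k}\to0$. Hence $\mathcal Tz^\dagger\in\mathrm{Fix}(S)$, and $z^\dagger\in\Xi$.

Consequently $D(\hat u,u)\le D(z^\dagger,u)\le\liminf D(\xi_{n_k},u)$. Also $\|e_{n_k}\|=o(\alpha_{n_k})$, because $\delta_{n_k-1}\to0$. Dividing (3.2) by $\alpha_{n_k}$ and using (3.3) gives $\Phi_{n_k}\to0$. Hence $\bar\Phi=0$, and (2.1) completes the proof. ∎

We now show that neither threshold can be raised.

**Theorem 3.2.** Let the parameter sequences of Algorithm 3.1 be arbitrary admissible ones.

(i) Let $\lambda\mu>\Lambda_1$ and $l\in(0,1)$. There is a problem, with $C$ a segment, on which the first iteration is undefined. If $\dim E\ge2$, there is also a problem, with $C$ a triangle, on which all iterations are defined and $x_n\equiv a\notin\mathrm{VI}(C,F)$.

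(ii) Let $\lambda\mu>\Lambda_2$. For every $l$ sufficiently close to $1$, there is a problem with $C=E$ on which $x_n\equiv a\notin\mathrm{VI}(C,F)$.

These problems satisfy (C1)–(C5) with $S=I$, $N=1$, $S_1$ Lipschitz, and $F$ the Lipschitz gradient of a convex function.

*Proof.* We take $S=I$, so that $\Theta_G$ is the identity on $C$, and $u=x_0=x_1=a$.

**Claim 1.** Suppose that $z\in C$, $Fz=0$, and $a^+=\Theta_F(a)$ satisfies $D(z,a^+)>D(z,a)$. Then some admissible $S_1$ gives $\Xi=\{z\}$ and $x_n\equiv a$.

Choose $\delta>0$ such that $D(z,v)>D(z,a)$ whenever $\|v-a^+\|\le\delta$. Put
$$S_1v=z+\big(1-\|v-a^+\|/\delta\big)_+(a-z).$$
By (2.2) and the monotonicity of $J$, we have $D(z,m)\le D(z,a)$ for $m\in[z,a]$. Hence $D(z,S_1v)<D(z,v)$ for $v\neq z$, and $\mathrm{Fix}(S_1)=\{z\}$. The map $S_1$ is Lipschitz and has compact range, so it is Bregman relatively nonexpansive. Since $S_1a^+=a$, every iteration returns $a$.

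*A family of operators.* For $a\ne b$, put
$$d=D(a,b),\quad\rho=\frac{D(b,a)}{d},\quad\phi=Ja-Jb,\quad\sigma(v)=\frac{\langle\phi,a-v\rangle}{(1+\rho)d}.$$
Then $\sigma(a)=0$ and $\sigma(b)=1$. Let $\psi$ be decreasing and piecewise affine with $\psi(0)=1$, and let $Fv=\lambda^{-1}\psi(\sigma(v))\phi$. This is the Lipschitz gradient of a convex function. It is weakly sequentially continuous, so (C4) holds.

If $a,b\in C$, then Algorithm 1.1 at $x=a$ has $y=b$. For a trial value $\tau$ with $\psi(\tau)=\theta/(2+2\rho)$, substitution shows that
$$\text{(1.1) holds}\iff\theta\ge2+2\rho-\lambda\mu,\tag{3.4}$$
and, if $\theta>0$, that $K=\{v\in C:\sigma(v)\ge\tau/\theta\}$.

**Claim 2.** Assertion (i) holds.

Choose $a,b$ with $\lambda\mu>1+2\rho$. Choose $\theta$ with $\max\{\frac12,2+2\rho-\lambda\mu\}<\theta<1$, and let $\psi(1)=\theta/(2+2\rho)$. Then $\tau=1$ is accepted, and $K=\{v\in C:\sigma(v)\ge1/\theta\}$. For $C=[a,b]$ and $S_1=I$, we have $b\in\Xi$ but $K=\emptyset$.

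If $\dim E\ge2$, take $e\ne0$ with $\langle\phi,e\rangle=0$. For $R>1$, let $C$ be the triangle with vertices $a$, $b$ and $b'=2b-a+Re$. Since $\sigma(b')=2$, the set $K$ is nonempty. Each point of $K$ has barycentric weight at least $1/\theta-1$ on $b'$. Thus $\|a^+\|\to\infty$ as $R\to\infty$.

Let $\psi$ vanish at $1+1/R$. Then $z=b+(b'-b)/R\in C$ is a zero of $F$, and it stays bounded as $R\to\infty$. Claim 1 applies for large $R$.

**Claim 3.** Assertion (ii) holds.

Choose $a,b$ with $\lambda\mu>2+2\rho-1/(1+\rho)$. For $l$ close to $1$, some $\theta=l^j$ with $j\ge1$ satisfies
$$2+2\rho-\lambda\mu<\theta<1/(1+\rho).\tag{3.5}$$
Let $\psi(\theta)=\theta/(2+2\rho)$, and let $\psi$ be affine on $[\theta,\infty)$ with a zero at $\theta+\varepsilon$. For small $\varepsilon>0$, (3.4) rejects $1,l,\dots,l^{j-1}$ and accepts $\theta$. Then $K=\{v:\langle\phi,v-b\rangle\le0\}$, so $a^+=b$ by (2.3).

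The point $z=a-(\theta+\varepsilon)(a-b)$ is a zero of $F$. By (2.2),
$$D(z,b)-D(z,a)=d\big(1-(\theta+\varepsilon)(1+\rho)\big)>0$$
for small $\varepsilon$. Claim 1 applies. ∎

One might suspect that $\Lambda_2$ reflects only the freedom to choose $S_1$. Below $\Lambda_2$, Lemmas 3.1 and 3.2 show that orbits of $\Theta_F$ are bounded and that their weak cluster points are solutions, whenever (C4) holds and solutions exist. The next theorem shows that $\Lambda_2$ is also the threshold for this plain iteration.

**Theorem 3.3.** Let $\dim E\ge2$, $C=E$ and $\lambda\mu>\Lambda_2$. For every $l$ sufficiently close to $1$, there is a Lipschitz, weakly sequentially continuous, pseudomonotone $F$ with $\mathrm{VI}(E,F)\neq\emptyset$ such that $\Theta_F$ has a periodic orbit containing no solution.

*Proof.* One step will increase the Bregman distance to a solution, and many short steps along a spiral will return to the starting point.

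Take $a,b,d,\rho,\phi$ and $\theta=l^j$ as in (3.5). Let $Q:E\to\mathbb R^2$ be a bounded linear surjection with $Q^*(1,0)=\phi$. Let $U$ be the counterclockwise quarter turn of $\mathbb R^2$. For $R>0$, put $\zeta=RU(1,0)$, fix $z$ with $Qz=\zeta$, and define
$$Bv=R^{-1}Q^*U(Qv-\zeta)=\phi+R^{-1}Q^*UQv,\qquad Fv=\chi(Qv)Bv.$$
Here $\chi>0$ is smooth and constant outside a disc. It may take any prescribed positive values at finitely many distinct points. Since $U$ is skew,
$$\langle Bv-Bv',v-v'\rangle=0,\qquad\langle Bv,v-z\rangle=0.\tag{3.6}$$
So $F$ is a positive multiple of a monotone map, and is pseudomonotone. It has the stated continuity properties, and its zero set is $Q^{-1}(\zeta)$.

For $\xi\in\mathbb R^2$, put $X(\xi)=J^{-1}(Ja+Q^*\xi)$ and $V(\xi)=D(z,X(\xi))$. The function $V$ is $C^1$, strictly convex and coercive, with gradient $W(\xi)=QX(\xi)-\zeta$. Let $\xi_*$ be its minimizer.

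**Claim 1.** For large $R$, finitely many values of $\chi$ can be prescribed so that $\Theta_F(a)=X(\xi_1)$ with $V(\xi_1)>V(0)$.

Set $\chi(Qa)=1/\lambda$. Then $y=J^{-1}(Ja-Ba)\to b$ as $R\to\infty$. For $t_i=a-l^i(a-y)$, (3.6) gives
$$\langle Bt_i,a-y\rangle=\Sigma:=D(a,y)+D(y,a)>0.$$
Hence the points $Qa,Qt_0,Qt_1,\dots$ are distinct and differ from $\zeta$. The test (1.1) at $t_i$ reads $(1-\lambda\chi(Qt_i))\Sigma\le\lambda\mu D(a,y)/2$.

If $\Sigma\le\lambda\mu D(a,y)/2$, then $t_0$ is always accepted. Letting $\chi(Qt_0)\to0$ sends $a^+=\Theta_F(a)$ to infinity, so that $D(z,a^+)>D(z,a)$.

Otherwise, small values of $\chi$ at $Qt_0,\dots,Qt_{j-1}$ make these trials fail. Set $\lambda\chi(Qt_j)=\theta/(2+2\rho)$. By (3.5), $t_j$ is accepted for large $R$. Then $Ja^+=Ja-sBt_j$, where $s$ is the root of
$$\langle Bt_j,a-J^{-1}(Ja-sBt_j)\rangle=(1+\rho)D(a,y).$$
The left side is strictly increasing in $s$, and the limiting equation as $R\to\infty$ has the root $s=1$. So $a^+\to b$. By (2.2) and (3.6),
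$$D(z,a^+)-D(z,a)=D(a,a^+)-\langle Ja-Ja^+,a-t_j\rangle\longrightarrow d\big(1-\theta(1+\rho)\big)>0.$$

In both cases $Ja-Ja^+$ lies in the range of $Q^*$, which proves the claim. Fix such an $R$. Slightly increasing $\chi$ at the accepted trial point moves $Qa^+$. We may therefore assume that $Qa^+$ is not in the finite set $Z$ of points used so far.

Let $\mathcal K$ be a compact neighbourhood of $\{V(0)\le V\le V(\xi_1)\}$ that omits $\xi_*$. We say that a vector has *angle $\omega$ at $\xi$* if it is a positive multiple of $-\cos\omega\,UW(\xi)-\sin\omega\,W(\xi)$.

**Claim 2.** There is $\omega_0\in(0,\pi/2)$ such that for each $\omega_1\in(0,\omega_0)$ some $\delta>0$ has the following property. Let $\xi\in\mathcal K$ and $|\xi'-\xi|\le\delta$, and let $\xi'-\xi$ have angle $\omega\in[\omega_1,\omega_0]$ at $\xi$. Then we can arrange $\Theta_FX(\xi)=X(\xi')$ by prescribing $\chi$ at $QX(\xi)$ and at one point, other than $\zeta$, of the line $\zeta+(\xi'-\xi)^\perp$.

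Write $x=X(\xi)$ and $W=W(\xi)$. If $\chi(Qx)=Rs/\lambda$, then $y=X(\xi-sUW)$. Put $W_s=Qy-\zeta$. Strict monotonicity of $\nabla V$ gives $\langle W_s,UW\rangle<0$. So $W_s$ is a positive multiple of $\cos\omega(s)\,W-\sin\omega(s)\,UW$, where $\omega(s)\in(0,\pi)$ is continuous in $(\xi,s)$. It tends to $0$ as $s\to0$, uniformly on $\mathcal K$.

Take $\omega_0<\min_{\mathcal K}\omega(1)$. We can then choose $s\in(0,1]$ with $\omega(s)=\omega$, and $s$ is bounded below in terms of $\omega_1$. Now $\xi-\xi'$ is a positive multiple of $UW_s$. Hence $Qy$ lies on the stated line, and $Jx-JX(\xi')$ is a positive multiple of $By$. Set
$$\chi(Qy)=\frac{D(x,y)}{2\lambda\langle By,x-X(\xi')\rangle}>0.$$
If $\tau=1$ is accepted, then $\Theta_F(x)=X(\xi')$ by (2.3).

By compactness, $\chi(Qy)\to\infty$ uniformly as $\delta\to0$, whereas $\chi(Qx)\le R/\lambda$. The left side of (1.1) for $\tau=1$ equals $(\chi(Qx)-\chi(Qy))\langle Bx,x-y\rangle$. It is thus negative for small $\delta$, and $\tau=1$ is accepted.

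**Claim 3.** The orbit can be closed.

Away from $\xi_*$, the value of $V$ and the polar angle about $\xi_*$ are $C^1$ coordinates. Join $\xi_1$ to $0$ by a curve along which both decrease linearly, making many clockwise turns. The clockwise tangent of a level curve is a positive multiple of $-UW$. So with enough turns, the tangent of our curve has angle in $(0,\omega_0/2)$ everywhere. By compactness this angle is at least some $2\omega_1>0$.

Inscribe a fine polygon $\xi_1,\xi_2,\dots,\xi_M=0$. Each edge satisfies the hypotheses of Claim 2 with strict inequalities. Also $\langle\xi_{i+1}-\xi_i,W(\xi_m)\rangle<0$ for $m=i,i+1$. Perturb the inner vertices so that:

- the points $QX(\xi_m)$, $m<M$, are distinct and lie outside $Z$;
- the lines $\zeta+(\xi_{i+1}-\xi_i)^\perp$ are distinct and contain neither a point of $Z$ nor any $QX(\xi_m)$.

Each of these finitely many requirements is open and dense. Indeed, $W$ is injective, the cases $m=i,i+1$ hold already, and otherwise the direction of an edge can be changed by moving an endpoint.

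All prescriptions for $\chi$ now concern distinct points. The resulting $F$ has the periodic orbit $a,X(\xi_1),\dots,X(\xi_{M-1})$. None of these points is a zero of $F$. ∎

## 4. The thresholds in concrete spaces

In this section $\kappa(E,p)$ is considered for all $p\in(1,\infty)$ and all smooth, strictly convex, reflexive $E$. It depends only on the subspaces of dimension at most two. Put
$$\kappa_p=\kappa(\mathbb R,p)=\inf_{t\ne1}\frac{1+(p-1)|t|^p-p|t|^{p-1}\operatorname{sgn}t}{|t|^p+p-1-pt}.$$
The quotient is positive and continuous. It tends to $1$ as $t\to1$ and to $p-1$ as $|t|\to\infty$. Hence $\kappa_p>0$.

**Lemma 4.1.** We have $\kappa(E,p)=\kappa(E,q)=\kappa(E^*,p)$. Moreover, $\kappa(E,p)$ is a nonincreasing function of $|1-2/p|$.

*Proof.* For unit vectors $x,y$, the numbers $P=\langle Jx,y\rangle$ and $P'=\langle Jy,x\rangle$ do not depend on $p$. Put $\vartheta=1-2/p$, and evaluate $D$ at $e^{s/p}x$ and $e^{-s/p}y$. By homogeneity, $k\in[0,1]$ satisfies $k\le\kappa(E,p)$ exactly when
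$$(1-k)\cosh s+(1+k)\vartheta\sinh s\ge e^{\vartheta s}P-ke^{-\vartheta s}P'\tag{4.1}$$
for all $s\in\mathbb R$ and all unit $x,y$. This condition is invariant under $(\vartheta,s)\mapsto(-\vartheta,-s)$, so $\kappa(E,p)=\kappa(E,q)$. Also $D(x,y)$ equals the Bregman distance of $\|\cdot\|_{E^*}^q/q$ at $(Jy,Jx)$. So $\kappa(E,p)=\kappa(E^*,q)$.

Suppose that (4.1) holds for some $\vartheta_1\in(0,1)$. Letting $s\to-\infty$ gives $1-k\ge(1+k)\vartheta_1$. The case $s=0$ gives (4.1) for $\vartheta=0$.

For $0<\vartheta\le\vartheta_1$, fix $w=\vartheta s\neq0$. This fixes the right side of (4.1). The left side is $\Gamma(|w|/\vartheta)$, where
$$\Gamma(t)=(1-k)\cosh t+(1+k)w\frac{\sinh t}t.$$
Since $0<\cosh t-(\sinh t)/t<\sinh t$, for $t\ge|w|/\vartheta_1$ we have
$$\Gamma'(t)\ge\big(1-k-(1+k)\vartheta_1\big)\sinh t\ge0.$$
Thus (4.1) holds for $\vartheta$. ∎

**Theorem 4.1.** Let $1<p,r<\infty$. Let $E$ be a real $L_r$ space or a Schatten class of exponent $r$, containing an isometric copy of $\ell_r^2$. Then
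$$\kappa(E,p)=\min\{\kappa_p,\kappa_r\}.$$

*Proof.* Lines through the origin give $\kappa(E,p)\le\kappa_p$. Next, consider the unit vectors
$$x=\big((1-|\varepsilon s|^r)^{1/r},\varepsilon s\big),\qquad y=\big((1-|\varepsilon t|^r)^{1/r},\varepsilon t\big)$$
of $\ell_r^2$. On unit vectors $D$ does not depend on $p$, so we may compute it with exponent $r$. This gives $D(y,x)=\varepsilon^rD_r(t,s)+O(\varepsilon^{2r})$, where $D_r$ is the scalar distance. The same holds with the arguments exchanged. Hence $\kappa(E,p)\le\kappa_r$.

Let $E=L_r$. Integrating the scalar inequality gives $\kappa(L_r,r)\ge\kappa_r$. If $|1-2/p|\le|1-2/r|$, Lemma 4.1 gives $\kappa(L_r,p)\ge\kappa_r$. Otherwise, Lemma 4.1 lets us assume $p\le r\le2$. Then Lemma 2.2 gives $\kappa(L_r,p)\ge\kappa(L_p[0,1],p)\ge\kappa_p$.

For Schatten classes it suffices, by density, to consider finite matrices. The isometry $x\mapsto2^{-1/r}\begin{pmatrix}0&x\\x^*&0\end{pmatrix}$ makes them self-adjoint. Write $x=\sum x_iP_i$ and $y=\sum y_jQ_j$ with spectral projections. As in [12], give the pair $(i,j)$ the mass $\operatorname{tr}P_iQ_j\ge0$. In the resulting $L_r$ space, the functions $(i,j)\mapsto x_i$ and $(i,j)\mapsto y_j$ have the same norms and the same numbers $P,P'$ as $x$ and $y$. So (4.1) passes from $L_r$ to $E$. ∎

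**Example 4.1.** On $\mathbb R^2$, take the Day–James type norm that equals $\|(s,t)\|_2$ for $st\ge0$ and $\|(s,t)\|_{3/2}$ for $st\le0$. Half its square is $C^1$ and is strongly convex on each quadrant, hence on the plane. The space is therefore uniformly smooth, and $p$-uniformly convex for every $p\ge2$.

Take $p=2$, $x=(1,\delta)$ and $y=(1,-\delta^{4/3})$. As $\delta\downarrow0$,
$$D(y,x)=\tfrac12(1+\delta^2)^{4/3}-\tfrac12(1+\delta^2)+\delta(\delta+\delta^{4/3})=O(\delta^2),$$
while $D(x,y)+D(y,x)=\langle Jx-Jy,x-y\rangle\ge\delta^{5/3}$. So $\kappa(E,2)=0$. By Lemma 4.1, $\kappa(E,p)=0$ for every $p$.

The spaces of Theorem 4.1 are uniformly smooth, and $p$-uniformly convex for $p\ge\max\{2,r\}$. Since $\kappa_2=1$ and $\kappa_4=2-\sqrt3$ (see [1]), we obtain the following values.

| Space | $p$ | $\kappa$ | $\Lambda_1$ | $\Lambda_2$ |
|---|---|---|---|---|
| Hilbert space | $2$ | $1$ | $3$ | $7/2$ |
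| $L_r$ or Schatten class, $4/3\le r\le4$ | $4$ | $2-\sqrt3$ | $5-2\sqrt3$ | $(33-13\sqrt3)/6$ |
| $L_{4/3}$, dimension at least $2$ | $2\le p\le4$ | $2-\sqrt3$ | $5-2\sqrt3$ | $(33-13\sqrt3)/6$ |
| Plane of Example 4.1 | any $p\ge2$ | $0$ | $1$ | $1$ |

**Corollary 4.1.** Fix $p\ge2$. Algorithm 3.1 converges to $\Pi_\Xi u$ in every $p$-uniformly convex, uniformly smooth space, on every problem satisfying (C1)–(C5), if and only if $\lambda\mu\le1$.

*Proof.* Apply Theorem 3.1 for sufficiency, and Theorem 3.2(i) in the plane of Example 4.1 for necessity. ∎

## 5. Conclusions

Over the class of spaces treated in [3], the restriction $\lambda\mu<1$ is optimal apart from its endpoint. In an individual space, the exact range for the repaired method is $\lambda\mu\le1+2\kappa$. This is strictly larger in every Lebesgue space and Schatten class of that class. Without constraints, the threshold for convergence with all backtracking factors is $2+2\kappa-1/(1+\kappa)$. Two questions about the unconstrained case remain open: the behaviour at this second threshold when $\kappa>0$, and the exact threshold for a fixed small $l$.
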